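\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\plu}{plu}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\PM}{\textsc{PluralityMatching}}
\newcommand{\PV}{\textsc{PluralityVeto}}
\newcommand{\CR}{\textsc{CycleRunoff}}
\newcommand{\IM}{\textsc{IteratedMatching}}

\title{Deterministic Metric Distortion Below $2+\alpha$\\ for $\alpha$-Decisive Voters with $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the metric distortion problem, $n$ voters rank $m$ candidates by distance, and a rule that sees only the rankings must select a candidate with small total distance to the voters. The voters are $\alpha$-decisive if each is at most $\alpha$ times as far from her top choice as from any other candidate. Gkatzelis, Halpern, and Shah gave a deterministic rule with distortion $2+\alpha$, proved a lower bound of $2+\alpha-(1-\alpha)/\floor{m/2}$, and left the gap for $\alpha<1$ open.

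We improve their upper bound for every $\alpha<1$, in two ways. First, we give a polynomial-time deterministic rule with distortion at most $2+\alpha-2(1-\alpha)/n$ for $n\ge2$ voters. This is exactly optimal for every even $n$ up to a threshold exponential in $m$. In particular, the optimal deterministic distortion of peer selection among an even number $n$ of agents is $2-2/n$. Second, when the number of voters is unbounded and $m\ge4$, we show that the optimal deterministic distortion is $2+\alpha-(1-\alpha)2^{-\Theta(m)}$. Here our two exponents differ by a factor of two. They agree, for each fixed $\alpha<1$, among rules that always select some voter's top choice.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a set $V$ of $n$ voters and a set $C$ of $m$ candidates are placed in an unknown metric space. We would like to elect the candidate whose total distance to the voters is smallest, but each voter reports only the order of her distances. The \emph{distortion} of a voting rule is the largest factor by which its choice can be worse than the best candidate. Anshelevich et al.~\cite{ABEPS} introduced this measure for metric preferences, and proved that the best deterministic distortion lies between $3$ and $5$. Munagala and Wang~\cite{MW} lowered the upper bound to $2+\sqrt5$, and Gkatzelis, Halpern, and Shah~\cite{GHS} attained $3$ with the rule \PM.

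The lower bound of $3$ needs voters who are essentially indifferent between their two best options. Anshelevich and Postl~\cite{AP} therefore proposed to study \emph{$\alpha$-decisive} voters, whose top choice is at most $\alpha$ times as far away as any other candidate. The value $\alpha=1$ imposes no restriction. The value $\alpha=0$ includes \emph{peer selection}, in which a group elects one of its own members.

The main theorem of~\cite{GHS} is stated in this generality: for every $m\ge3$, \PM{} has distortion exactly $2+\alpha$. The same paper shows that no deterministic rule does better than
\begin{equation}\label{eq:old}
2+\alpha-\frac{1-\alpha}{\floor{m/2}},
\end{equation}
and leaves open what happens for finite $m$ and $\alpha<1$. Later work found simpler rules that select winners of \PM~\cite{KK22,KK23}, as well as an instance-optimal rule that outperforms it on particular profiles~\cite{AFP}. To our knowledge, however, $2+\alpha$ has remained the best deterministic worst-case guarantee for $m\ge3$, and~\eqref{eq:old} the best lower bound. We ask: \emph{How far below $2+\alpha$ can a deterministic rule go in an election of a given size?}

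\subsection{Our Results \& Techniques}

Throughout the paper, $\gamma=(3+\alpha)/2$.

Our starting point, in Section~\ref{sec:cycle}, is the \emph{Cycle-Matching Lemma}. A winner of \PM{} is certified by a permutation of the voters. We construct one permutation that certifies the top choices of all the voters on one of its cycles. Our first rule, \CR, holds a majority vote between the top choices of two consecutive voters on this cycle.

In Section~\ref{sec:voters} we prove that, with $n\ge2$ voters, \CR{} has distortion at most
\[
2+\alpha-\frac{2(1-\alpha)}{n}
\]
for all $m$ and $\alpha$, although the rule does not know $\alpha$ (Theorem~\ref{thm:runoff}). In contrast, \PM{} can lose a factor of $2+\alpha$ with only two voters~\cite{GHS}. The proof balances two estimates. If a finalist is far from the optimal candidate, then the matching argument has slack. If both are close to it, then the majority winner is nearly optimal.

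No deterministic rule has a better guarantee when $n$ is even and $n\le\max\{m,2\gamma^{\floor{m/2}-3}\}$ (Theorem~\ref{thm:lower-n}). For $\alpha=0$, the bound is also optimal for odd $n$, provided that $m\ge 2n+1$ (Theorem~\ref{thm:odd}). For peer selection among an even number of agents, it shows that the lower bound of $2-2/n$ from~\cite{GHS} is the exact answer.

Section~\ref{sec:candidates} treats the setting of the open question, in which $m$ is fixed and $n$ is unbounded. Here, for $m\ge3$, no way of choosing among the winners of \PM{} beats $2+\alpha$~\cite[Appendix~C]{GHS}. Our second rule, \IM, keeps deleting the matching winner until it finds one whose plurality score is large compared to the total score deleted so far. We complement it with a new lower bound. Together they show that for $m\ge4$ the optimal deterministic distortion $D_\alpha(m)$ satisfies
\begin{equation}\label{eq:main}
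\frac{1-\alpha}{2}\,\gamma^{-m}\ \le\ 2+\alpha-D_\alpha(m)\ \le\ \frac{1-\alpha}{2}\,\gamma^{2-\floor{m/2}}
\end{equation}
(Theorems~\ref{thm:iterated} and~\ref{thm:lower-m}). The left inequality holds for all $m\ge2$. So $2+\alpha$ is never optimal when $\alpha<1$, but the room for improvement is exponentially smaller than~\eqref{eq:old} suggests. We do not close the factor of two between the exponents in~\eqref{eq:main}. We do show that, for fixed $\alpha<1$, the gap is of order exactly $\gamma^{-m}$ among rules that always select some voter's top choice (Theorem~\ref{thm:first}).

Finally, \cite{GHS} asked whether randomized rules can outperform deterministic ones when $\alpha=0$. Our lower bounds show that they can, for every fixed $m\ge3$ (Corollary~\ref{cor:sep}).

\section{Model}\label{sec:model}

An \emph{election} consists of voters $V=\{1,\dots,n\}$, a set $C$ of $m\ge2$ candidates, and a strict ranking $\succ_i$ of $C$ for each voter $i$. We write $c\succeq_i c'$ if $c\succ_i c'$ or $c=c'$. The first candidate in $\succ_i$ is $\tp(i)$. For $H\subseteq C$, we let $\plu(H)$ be the number of voters $i$ with $\tp(i)\in H$, and we write $\plu(a)=\plu(\{a\})$.

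Voters and candidates occupy points of a metric space with distance $d$. As in~\cite{GHS}, several of them may share a point, and a voter may order equidistant candidates in any way. The metric is \emph{consistent} with the election if $c\succ_i c'$ implies $d(i,c)\le d(i,c')$. For $\alpha\in[0,1]$, it is \emph{$\alpha$-decisive} if $d(i,\tp(i))\le\alpha\, d(i,c)$ for all $i$ and all $c\ne\tp(i)$. We call a metric \emph{admissible} if it has both properties. The \emph{social cost} of $c$ is $\SC(c)=\sum_{i\in V}d(i,c)$.

\paragraph{Distortion.}
A deterministic rule maps each election to a candidate. Its distortion on a class of elections is the least $D$ such that the selected candidate $a$ satisfies $\SC(a)\le D\cdot\SC(b)$ for every election in the class, every admissible metric, and every candidate $b$. For a randomized rule, $\SC(a)$ is replaced by its expectation. Let $D_\alpha(n,m)$ be the infimum distortion of deterministic rules on elections with $m$ candidates and at most $n$ voters. Define $D_\alpha(m)$ in the same way, with no bound on the number of voters. The rules in these definitions may depend on $\alpha$.

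A candidate $a$ is \emph{$R$-bad} in an election if $\SC(a)\ge R\cdot\SC(b)$ and $\SC(b)>0$ for some admissible metric and some $b$. An election in which all candidates are $R$-bad forces every deterministic rule to have distortion at least $R$.

\paragraph{Excess Costs.}
We use the constants
\[
\beta=\frac{1+\alpha}{2},\qquad \gamma=1+\beta,\qquad \kappa=\frac{1-\alpha}{1+\alpha}.
\]
Note that $0\le\kappa\le1$ and $1-\beta=\beta\kappa$. When we compare a candidate $a$ to a candidate $b\ne a$ in an admissible metric, we write
\[
x_c=d(c,b),\qquad \rho_i=(1+\alpha)\,d(i,b),\qquad e_i=d(i,a)-d(i,b),
\]
and
\[
P=\sum_{i\in V}\rho_i=(1+\alpha)\SC(b),\qquad E=\sum_{i\in V}e_i=\SC(a)-\SC(b).
\]
The following estimates are standard (cf.~\cite{AP,GHS,CR}).

\begin{lemma}\label{lem:basic}
For every voter $i$:
\begin{enumerate}
\item[(a)] $x_{\tp(i)}\le\rho_i$;
\item[(b)] if $a\succeq_i c$, then $e_i\le x_c$; in particular, $e_i\le x_a$;
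\item[(c)] if $\tp(i)=a$, then $e_i\le-\kappa\rho_i\le-\kappa x_a$;
\item[(d)] if $c\succeq_i c'$, then $\beta(x_c-x_{c'})\le\rho_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is trivial if $\tp(i)=b$. Otherwise, $x_{\tp(i)}\le d(i,b)+d(i,\tp(i))\le\rho_i$ by decisiveness. For (b), we have $d(i,a)\le d(i,c)\le d(i,b)+x_c$. For (c), decisiveness and $a\neq b$ give $e_i\le-(1-\alpha)d(i,b)=-\kappa\rho_i$, and then (a) applies. For (d), we have $x_c\le d(i,b)+d(i,c)\le d(i,b)+d(i,c')\le 2d(i,b)+x_{c'}$.
\end{proof}

\section{Cycle-Matching Lemma}\label{sec:cycle}

\begin{definition}
A permutation $M$ of $V$ \emph{certifies} candidate $a$ if $a\succeq_i\tp(M(i))$ for all $i\in V$.
\end{definition}

The candidates certified by some permutation are exactly the possible winners of \PM. Their existence was proved in~\cite{GHS}, and Kizilkaya and Kempe~\cite{KK22} gave a short proof in which voters take turns vetoing their least preferred remaining candidate. We schedule such vetoes along cycles, in the manner of Gale's top trading cycles algorithm~\cite{SS}. This gives some additional structure.

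\begin{lemma}[\textsc{Cycle-Matching Lemma}]\label{lem:cycle}
In every election, one can find in polynomial time a permutation $M$ of $V$ and a cycle $Q$ of $M$, possibly of length one, such that $M$ certifies $\tp(j)$ for every $j\in Q$.
\end{lemma}
\begin{proof}
Start with $U=V$ and repeat the following step until $U$ is empty. Each $i\in U$ points to a voter $j\in U$, possibly herself, such that $\tp(j)$ is her least preferred candidate in $\{\tp(k):k\in U\}$. The pointers contain a directed cycle. Define $M$ on the voters of one such cycle by following the pointers, and remove these voters from $U$.

The removed cycles partition $V$, so $M$ is a permutation. Let $Q$ be the last of them, and take $j\in Q$ and $i\in V$. Voter $j$ was still in $U$ when $M(i)$ was defined. Hence $\tp(j)\succeq_i\tp(M(i))$.
\end{proof}

\begin{definition}[Rule \CR]
Compute $M$ and $Q$ as in Lemma~\ref{lem:cycle}, pick any $u\in Q$, and let $v=M(u)$. The \emph{finalists} are $\tp(u)$ and $\tp(v)$, which may coincide. Return a finalist that at least $n/2$ voters weakly prefer to the other finalist.
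\end{definition}

Both finalists are certified, so \CR{} retains every guarantee that holds for all winners of \PM.

\section{The Distortion as a Function of the Number of Voters}\label{sec:voters}

\begin{theorem}\label{thm:runoff}
For all $n,m\ge2$ and $\alpha\in[0,1]$, \CR{} has distortion at most $2+\alpha-2(1-\alpha)/n$ on elections with at most $n$ voters.
\end{theorem}
\begin{proof}
With a single voter, the rule returns her top choice, which is optimal. The claimed bound is at least $1$ and is nondecreasing in $n$, so we may assume that there are exactly $n\ge2$ voters. Let $a$ be the winner and $a'$ the other finalist. Fix an admissible metric and a candidate $b\ne a$, and put $X=x_a+x_{a'}$. By Lemma~\ref{lem:basic}(a), $X\le\rho_u+\rho_v$.

We first use the cycle to show that
\begin{equation}\label{eq:cycle}
E\le P-\kappa X.
\end{equation}
Define the slack of voter $i$ as $g_i=\rho_{M(i)}-e_i$. Since $M$ certifies $a$, Lemma~\ref{lem:basic}(a,b) gives $e_i\le x_{\tp(M(i))}\le\rho_{M(i)}$, so every slack is nonnegative. Since $M$ is a permutation, the slacks sum to $P-E$. It thus suffices to find a total slack of $\kappa X$.

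\emph{Case 1: $a=\tp(u)$.} By Lemma~\ref{lem:basic}(c), $g_u\ge\rho_v+\kappa\rho_u\ge\kappa X$.

\emph{Case 2: $a=\tp(v)\ne\tp(u)$.} Then $u\ne v$ and $a'=\tp(u)$. Let $w=M(v)$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:gv}
g_v\ge\rho_w+\kappa\rho_v.
\end{equation}
If $a'=b$, then $X=x_a\le\rho_v$, and~\eqref{eq:gv} is enough. Suppose that $a'\ne b$. Because $M$ also certifies $a'$, we have $a'\succeq_v\tp(w)$, and so
\[
d(v,a')\le d(v,\tp(w))\le d(v,b)+x_{\tp(w)}\le d(v,b)+\rho_w.
\]
Neither $u$ nor $v$ has top choice $b$, so decisiveness gives
\begin{align*}
d(u,a)&\le d(u,a')+d(a',v)+d(v,a)\\
&\le\alpha\,d(u,b)+\bigl(d(v,b)+\rho_w\bigr)+\alpha\,d(v,b)
=\alpha\,d(u,b)+\rho_v+\rho_w.
\end{align*}
Therefore $e_u\le-\kappa\rho_u+\rho_v+\rho_w$, that is, $g_u\ge\kappa\rho_u-\rho_w$. Adding~\eqref{eq:gv} cancels $\rho_w$ and yields $g_u+g_v\ge\kappa(\rho_u+\rho_v)\ge\kappa X$. This proves~\eqref{eq:cycle}.

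Next we use the runoff. Let $S=\{i:a\succeq_i a'\}$ and $\mu=\min\{x_a,x_{a'}\}$. Then $|S|\ge n/2$, and $S$ contains a voter whose top choice is $a$. By Lemma~\ref{lem:basic}(b,c), this voter has $e_i\le-\kappa x_a$, the other voters in $S$ have $e_i\le\mu$, and all remaining voters have $e_i\le x_a$. Hence
\begin{align}
E&\le-\kappa x_a+(|S|-1)\mu+(n-|S|)x_a\nonumber\\
&\le\Bigl(\frac n2-\kappa\Bigr)x_a+\Bigl(\frac n2-1\Bigr)\mu
\ \le\ \Bigl(\frac n2-\kappa\Bigr)X.\label{eq:majority}
\end{align}
The second inequality uses $\mu\le x_a$ and $|S|\ge n/2$. The third uses $\mu\le x_{a'}$ and $\kappa\le1\le n/2$.

Multiply~\eqref{eq:cycle} by $n/2-\kappa\ge0$, multiply~\eqref{eq:majority} by $\kappa$, and add. The terms in $X$ cancel, leaving $(n/2)E\le(n/2-\kappa)P$. Thus
\[
\SC(a)-\SC(b)\le\Bigl(1-\frac{2\kappa}{n}\Bigr)(1+\alpha)\SC(b)=\Bigl(1+\alpha-\frac{2(1-\alpha)}{n}\Bigr)\SC(b).\qedhere
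\]
\end{proof}

\subsection{Lower Bounds}

The lower bound~\eqref{eq:old} comes from an election with two blocs and one voter per candidate~\cite[Theorem~2]{GHS}. We let the plurality scores inside each bloc grow, and we order the rankings so that a second kind of metric penalizes the candidates with high scores.

\begin{definition}
Let $w=(w_1,\dots,w_p)$ and $w'=(w'_1,\dots,w'_q)$ be vectors of nonnegative integers with sums $W$ and $W'$. The election $\mathcal E(w,w')$ has candidates $a_1,\dots,a_p,a'_1,\dots,a'_q$ and $n=W+W'$ voters. For each $t\le p$, it has a group $V_t$ of $w_t$ voters, who rank $a_t$ first and all other candidates in the order
\[
a_1\succ\dots\succ a_p\succ a'_1\succ\dots\succ a'_q.
\]
For each $t\le q$, it has a group $V'_t$ of $w'_t$ voters, who rank $a'_t$ first and all other candidates in the order $a'_1\succ\dots\succ a'_q\succ a_1\succ\dots\succ a_p$. We write $T_j=w_1+\dots+w_{j-1}$.
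\end{definition}

\begin{lemma}\label{lem:blocs}
In $\mathcal E(w,w')$, let $j\le p$ be such that $w_j>0$.
\begin{enumerate}
\item[(a)] If $q\ge1$, then $a_j$ is $R$-bad for $R=1+\bigl((1+\alpha)W'-(1-\alpha)w_j\bigr)/W$. When $W=W'$, this equals $2+\alpha-(1-\alpha)w_j/W$.
\item[(b)] If $j\ge2$, then $a_j$ is $R$-bad for $R=2+\alpha-2(w_j-\beta T_j)/(n-T_j)$. In particular, $a_j$ is $(2+\alpha)$-bad if $w_j\le\beta T_j$.
\end{enumerate}
The symmetric statements hold for the candidates $a'_j$. All of them remain true if further candidates are appended to the bottom of every ranking, and these further candidates are $3$-bad whenever (a) or (b) applies to some $j$.
\end{lemma}
\begin{proof}
Both metrics are shortest-path metrics of graphs in which each group of voters occupies one vertex. In both graphs, the edges of length $\alpha$ described below form a matching and all other edges have length $1$, so each edge is a shortest path between its endpoints.

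(a) This is the metric used in~\cite{GHS}. Place all primed candidates and primed groups at a vertex $o$. Join each $V_t$ to $a_t$ with length $\alpha$, and to $o$ and every other unprimed candidate with length $1$. A voter in $V_t$ is at distance $\alpha$ from her top choice and $1$ from all other candidates. A voter at $o$ is at distance $0$ from the primed candidates and $1+\alpha$ from the unprimed ones. The metric is therefore admissible, with
\[
\SC(a'_1)=W,\qquad \SC(a_j)=W-(1-\alpha)w_j+(1+\alpha)W'.
\]

(b) Let $K=\{a_1,\dots,a_{j-1}\}$, and place $K$ and the groups $V_1,\dots,V_{j-1}$ at a vertex $o$. Join every other group to its top choice with length $\alpha$ and to $o$ with length $1$. Also join each $V'_t$ to all primed candidates other than $a'_t$ with length $1$. The distances are as follows.
\begin{itemize}
\item A voter in $V_t$ with $t<j$ is at distance $0$ from $K$ and $1+\alpha$ from all other candidates.
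\item A voter in $V_t$ with $t\ge j$ is at distance $\alpha$ from $a_t$, $1$ from $K$, and $2+\alpha$ from all other candidates.
\item A voter in $V'_t$ is at distance $\alpha$ from $a'_t$, $1$ from the other primed candidates and from $K$, and $2+\alpha$ from $a_j,\dots,a_p$.
\end{itemize}
In each case the distances are nondecreasing along the voter's ranking, and she is $\alpha$-decisive. We have $\SC(a_1)=n-T_j>0$ and
\[
\SC(a_j)=(1+\alpha)T_j+\alpha w_j+(2+\alpha)(n-T_j-w_j)=(2+\alpha)(n-T_j)-2(w_j-\beta T_j).
\]

In either metric, appended candidates can be placed at a new vertex joined to $o$ with length $3$. They are then at distance at least $3\ge2+\alpha$ from every voter, so the metric stays admissible. Their social cost is at least $3n$, whereas the candidates at $o$ have positive social cost at most $n$.
\end{proof}

\begin{theorem}\label{thm:lower-n}
Let $m\ge2$ and $\alpha\in[0,1]$. For every even $n$ with $2\le n\le\max\{m,2\gamma^{\floor{m/2}-3}\}$,
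\[
D_\alpha(n,m)=2+\alpha-\frac{2(1-\alpha)}{n}.
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:runoff} gives the upper bound. For the lower bound, define $t_1=1$ and $t_j=\max\{t_{j-1}+1,\floor{\gamma t_{j-1}}\}$. Then $t_j\ge j$. Since $\gamma\ge3/2$, we also have
\[
t_j-2\ge\gamma t_{j-1}-3\ge\gamma(t_{j-1}-2).
\]
As $t_3-2\ge1$, it follows that $t_j\ge\gamma^{j-3}$ for $j\ge3$, and this bound is trivial for $j<3$. Hence the least $p$ with $t_p\ge n/2$ satisfies $p\le\floor{m/2}$.

Let $w$ be the vector of positive integers whose partial sums are $t_1,\dots,t_{p-1},n/2$. Consider $\mathcal E(w,w)$ with $m-2p$ appended candidates. For each $j$, either $w_j=1$, or $j\ge2$ and $w_j\le\beta t_{j-1}=\beta T_j$. In the first case, $a_j$ and $a'_j$ are $(2+\alpha-2(1-\alpha)/n)$-bad by Lemma~\ref{lem:blocs}(a). In the second case, they are $(2+\alpha)$-bad by Lemma~\ref{lem:blocs}(b). The appended candidates are $3$-bad.
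\end{proof}

In peer selection, $V=C$ and each agent ranks herself first, so every consistent metric is $0$-decisive. When $\alpha=0$ and all weights equal $1$, the metrics of Lemma~\ref{lem:blocs}(a) are peer selection instances, as observed in~\cite{GHS}. Theorem~\ref{thm:runoff} matches the resulting lower bound.

\begin{corollary}\label{cor:peer}
For every even $n\ge2$, the optimal deterministic distortion of peer selection among $n$ agents is $2-2/n$.
\end{corollary}

Two equal blocs require an even number of voters. For $\alpha=0$, a different construction removes this restriction.

\begin{theorem}\label{thm:odd}
For all $n\ge2$ and $m\ge2n+1$, we have $D_0(n,m)=2-2/n$.
\end{theorem}
\begin{proof}
Only the lower bound needs proof. Take candidates $a_1,\dots,a_n$ and $c_1,\dots,c_{n+1}$. Any further candidates are ranked last and placed far from everyone. Voter $i$ has the ranking
\[
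a_i\succ c_i\succ c_{i-1}\succ\dots\succ c_1\succ(\text{all }a_j\text{ with }j\ne i)\succ c_{n+1}\succ c_n\succ\dots\succ c_{i+1}.
\]
For $k\in\{0,\dots,n\}$, define a metric $d_k$ as follows. Voter $i$ shares a point with $a_i$, distinct voters are at distance $2$, and $d_k(i,c_t)$ is given by
\[
\begin{array}{c|cc}
 & t\le i & t>i\\ \hline
t>k & 1 & 2\\
t\le k & 2 & 4
\end{array}
\]
For each $t$ and all voters $i\ne j$, we have $|d_k(i,c_t)-d_k(j,c_t)|\le2\le d_k(i,c_t)+d_k(j,c_t)$. So the shortest-path completion preserves all the prescribed distances. Along each ranking, the distances start with $0$ and continue with runs of $1$, $2$, and $4$, in that order (some runs may be empty). Thus $d_k$ is admissible for $\alpha=0$.

Under $d_0$, we have $\SC(c_1)=n$, $\SC(c_{n+1})=2n$, and $\SC(a_j)=2(n-1)$ for all $j$. Under $d_k$ with $1\le k\le n$, we have $\SC(c_{k+1})=n+k$ and $\SC(c_k)=2(n+k-1)$, a ratio of $2-2/(n+k)$. Every candidate is therefore $(2-2/n)$-bad.
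\end{proof}

\section{The Distortion as a Function of the Number of Candidates}\label{sec:candidates}

The saving in Theorem~\ref{thm:runoff} vanishes as $n$ grows. Lemma~\ref{lem:basic}(c) provides a saving for each voter who ranks the winner first, but all certified candidates may have very few such voters. We therefore allow the rule to discard candidates.

\subsection{The \IM{} Rule}

For a nonempty set $H\subseteq C$, let $\tp_H(i)$ be the favorite candidate of voter $i$ in $H$. We say that $a\in H$ is \emph{certified in $H$} if some permutation $M$ of $V$ satisfies $a\succeq_i\tp_H(M(i))$ for all $i$. Applying Lemma~\ref{lem:cycle} to the rankings restricted to $H$ produces such a candidate. Plurality scores and decisiveness will always refer to the \emph{original} election.

The next lemma says that a voter whose top choice was discarded costs at most $\beta$ times what a supporter of the winner saves. The comparison candidate $b$ is allowed to lie outside $H$.

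\begin{lemma}\label{lem:restricted}
Let $a$ be certified in $H$, and suppose that $\delta=\plu(a)-\beta\plu(C\setminus H)\ge0$. Then, in every admissible metric and for every $b\in C$,
\[
\SC(a)\le\Bigl(2+\alpha-\frac{(1-\alpha)\delta}{n}\Bigr)\SC(b).
\]
\end{lemma}
\begin{proof}
Since $\delta\le n$, the factor is at least $1$, so we may assume that $b\ne a$. Let $M$ be a permutation showing that $a$ is certified in $H$. Define
\[
s=\min_{h\in H}x_h,\qquad y=\kappa x_a+s,\qquad z_i=\min\{x_{\tp_H(i)},x_a\},\qquad Z=\sum_{i\in V}z_i.
\]
Because $a\in H$, we have $s\le z_i\le x_a$ for all $i$.

By Lemma~\ref{lem:basic}(b), every voter has $e_i\le z_{M(i)}$. If $\tp(i)=a$, then Lemma~\ref{lem:basic}(c) improves this to $e_i\le-\kappa x_a\le z_{M(i)}-y$. Summing over the voters gives
\begin{equation}\label{eq:EZ}
E\le Z-\plu(a)\,y.
\end{equation}

We now compare $Z$ to $P$. If $\tp(i)\in H$, then $z_i\le\rho_i$ by Lemma~\ref{lem:basic}(a). Otherwise, apply Lemma~\ref{lem:basic}(d) to $\tp_H(i)$ and a candidate $h\in H$ with $x_h=s$. This gives $\rho_i\ge\beta(z_i-s)$, and so
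\[
z_i-\rho_i\le(1-\beta)z_i+\beta s\le\beta\kappa x_a+\beta s=\beta y.
\]
Summing over the voters gives
\begin{equation}\label{eq:PZ}
P\ge Z-\beta\plu(C\setminus H)\,y.
\end{equation}

Let $\varepsilon=\kappa\delta/n\in[0,1]$. Since $Z\le nx_a$, we have $\varepsilon Z\le\delta\kappa x_a\le\delta y$. Using~\eqref{eq:PZ} and then~\eqref{eq:EZ},
\[
(1-\varepsilon)P\ \ge\ Z-\varepsilon Z-\beta\plu(C\setminus H)\,y\ \ge\ Z-\plu(a)\,y\ \ge\ E.
\]
As $(1-\varepsilon)P=\bigl(1+\alpha-(1-\alpha)\delta/n\bigr)\SC(b)$, this is the claim.
\end{proof}

\begin{definition}[Rule $\IM_\theta$]
Given a parameter $\theta>0$, let $G=\sum_{j=0}^{m-1}(1+\theta)^j$. Start with $H=C$, and repeat the following step. Find a candidate $a$ that is certified in $H$. If
\[
\plu(a)\ge\theta\plu(C\setminus H)+\frac nG,
\]
return $a$. Otherwise, delete $a$ from $H$.
\end{definition}

\begin{theorem}\label{thm:iterated}
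Let $m\ge2$, $\alpha\in[0,1]$, and $\theta\ge(1+\alpha)/2$. For any number of voters, $\IM_\theta$ returns a candidate within $m$ steps and has distortion at most
\[
2+\alpha-\frac{(1-\alpha)\,\theta}{(1+\theta)^m-1}.
\]
In particular, $D_\alpha(m)\le2+\alpha-\frac{1-\alpha}{2}\gamma^{-m}$.
\end{theorem}
\begin{proof}
Let $L_j$ be the total plurality score of the first $j$ deleted candidates, with $L_0=0$. The $j$th deletion implies $L_j<(1+\theta)L_{j-1}+n/G$. If all $m$ candidates were deleted, we would obtain
\[
n=L_m<\frac nG\sum_{j=0}^{m-1}(1+\theta)^j=n,
\]
which is impossible. So the rule returns some candidate $a$. Since $\theta\ge\beta$, Lemma~\ref{lem:restricted} applies to $a$ with $\delta\ge n/G$, and $1/G=\theta/((1+\theta)^m-1)$. For the last statement, take $\theta=\beta\ge1/2$.
\end{proof}

For rational $\theta$, the rule runs in polynomial time. The choice $\theta=1$ requires no knowledge of $\alpha$: it has distortion at most $2+\alpha-(1-\alpha)/(2^m-1)$ for all $\alpha\in[0,1]$ simultaneously.

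\subsection{Lower Bounds}

The geometric growth of plurality scores in the last proof also occurs in hard instances, with the same ratio $\gamma$.

\begin{theorem}\label{thm:lower-m}
For all $m\ge4$ and $\alpha\in[0,1]$, we have $D_\alpha(m)\ge2+\alpha-\frac{1-\alpha}{2}\gamma^{2-\floor{m/2}}$.
\end{theorem}
\begin{proof}
Let $p=\floor{m/2}$ and let $N$ be a positive integer. Set $w_1=w_2=N$, and $w_j=\floor{\beta T_j}$ for $3\le j\le p$. These weights are positive, and their sum $W$ satisfies $W/N\to2\gamma^{p-2}$ as $N\to\infty$. Consider $\mathcal E(w,w)$, with one appended candidate if $m$ is odd. By Lemma~\ref{lem:blocs}, the candidates with index $1$ or $2$ are $(2+\alpha-(1-\alpha)N/W)$-bad, and all others are $(2+\alpha)$-bad. Letting $N\to\infty$ proves the theorem.
\end{proof}

This completes the proof of~\eqref{eq:main}. The factor of two in the exponent arises because the construction spends half of the candidates on each bloc. One bloc suffices against a natural class of rules. Call a deterministic rule a \emph{first-choice rule} if it always returns a candidate with positive plurality score. \PV~\cite{KK22}, \CR, and $\IM_\theta$ all belong to this class.

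\begin{theorem}\label{thm:first}
For all $m\ge3$ and $\alpha\in[0,1]$, the infimum distortion $D^+_\alpha(m)$ of first-choice rules on elections with $m$ candidates satisfies
\[
\frac{1-\alpha}{2}\,\gamma^{-m}\ \le\ 2+\alpha-D^+_\alpha(m)\ \le\ 2\gamma^{2-m}.
\]
\end{theorem}
\begin{proof}
The left inequality follows from Theorem~\ref{thm:iterated} with $\theta=\beta$. For the right one, let the second bloc be empty, and take $w_1=0$, $w_2=N\ge2$, and $w_j=\floor{\beta T_j}>0$ for $3\le j\le m$. Then $n/N\to\gamma^{m-2}$ as $N\to\infty$. A first-choice rule cannot return $a_1$. By Lemma~\ref{lem:blocs}(b), $a_2$ is $(2+\alpha-2N/n)$-bad, and $a_3,\dots,a_m$ are $(2+\alpha)$-bad. Now let $N\to\infty$.
\end{proof}

We end with a comparison to randomized rules. The randomized rule \textsc{SmartDictatorship} has distortion at most $2+\alpha-2/m$~\cite[Theorem~3]{GHS}. For $\alpha=0$, the bound~\eqref{eq:old} does not exceed this value. Our constructions do, as we verify in Appendix~\ref{app:sep}.

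\begin{corollary}\label{cor:sep}
For every $m\ge3$, we have $D_0(m)>2-2/m$. Hence, for $\alpha=0$ and each fixed $m\ge3$, some randomized rule has strictly smaller distortion than every deterministic rule.
\end{corollary}

\section{Other Related Work}

Kizilkaya and Kempe~\cite{KK22,KK23} developed the connection between certified candidates and veto processes on which Lemma~\ref{lem:cycle} builds. Kizilkaya, Aggarwal, and Micha~\cite{KAM} repeatedly remove a veto winner in order to output a ranking with distortion $3$. \IM{} generates a sequence of the same kind; what we add is the stopping condition and Lemma~\ref{lem:restricted}, which compares a later winner to candidates that were already removed. Alipour and Goyal~\cite{AG} study a pruned variant of \PV{} in a utilitarian model with probabilistic votes.

Anagnostides, Fotakis, and Patsilinakos~\cite{AFP} use linear programming to obtain a deterministic rule that, given $\alpha$, is optimal on each profile. The quantities $D_\alpha(n,m)$ and $D_\alpha(m)$ are the worst-case distortions of that rule, so our bounds apply to it too. Cembrano and Shahkarami~\cite{CS} study peer selection of committees on the line, whereas Corollary~\ref{cor:peer} concerns one winner in an arbitrary metric.

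For randomized rules and $\alpha=1$, Charikar et al.~\cite{CRWW} were the first to obtain a constant below $3$. The upper bound has since been lowered to $5/2$~\cite{Frank,Ye}, $2.1441$~\cite{Shah}, and $2.1248$~\cite{Cai}, against a lower bound of $2.1126$ due to Charikar and Ramakrishnan~\cite{CR}. Expressing excess costs through the distances $x_c$, as we do, follows the biased-metric viewpoint of~\cite{CR}.

\section{Discussion}

For $\alpha<1$, we have shown that a deterministic rule can beat $2+\alpha$ as soon as either the number of voters or the number of candidates is bounded. The two parameters behave very differently. With an even number $n$ of voters, the best possible saving is exactly $2(1-\alpha)/n$, and $O(\log n)$ candidates already realize the worst case. With $m$ candidates and arbitrarily many voters, the best possible saving is exponentially small in $m$.

Two questions remain open. The first is the correct exponent in~\eqref{eq:main}. By Theorem~\ref{thm:first}, a rule with a better exponent than \IM{} must sometimes elect a candidate whom nobody ranks first. The second is the exact distortion for odd $n$ when $0<\alpha<1$. With sufficiently many candidates, Theorems~\ref{thm:runoff} and~\ref{thm:lower-n} place $2+\alpha-D_\alpha(n,m)$ between $2(1-\alpha)/n$ and $2(1-\alpha)/(n-1)$. The odd case is also open for peer selection, since Theorem~\ref{thm:odd} uses candidates who are not voters.

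\appendix
\section{Proof of Corollary~\ref{cor:sep}}\label{app:sep}

Let $\alpha=0$ and $p=\floor{m/2}$. Theorem~\ref{thm:lower-m} proves the claim whenever $4(3/2)^{p-2}>m$. This holds for all $m\ge10$, because $m\le2p+1<4(3/2)^{p-2}$ for $p\ge5$.

For smaller $m$, we use $\mathcal E(w,w')$ with the weights below, appending a candidate when needed. The table lists the ratio that Lemma~\ref{lem:blocs} gives for each candidate. We use part~(a) for the first candidate of each bloc, and also for $a'_2$ when $m=5$. We use part~(b) for all the others.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccccc}
\toprule
$m$ & $w$ & $w'$ & ratios for $a_j$ & ratios for $a'_j$ & minimum\\
\midrule
$3$ & $(7,12)$ & $(14)$ & $\frac{26}{19},\frac{35}{26}$ & $\frac{19}{14}$ & $\frac{35}{26}>\frac43$\\
$4$ & $(3,4)$ & $w$ & $\frac{11}{7},\frac{17}{11}$ & same & $\frac{17}{11}>\frac32$\\
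$5$ & $(2,4,6)$ & $(5,5)$ & $\frac53,\frac{17}{10},\frac{13}{8}$ & $\frac{17}{10},\frac{17}{10}$ & $\frac{13}{8}>\frac85$\\
$6,7$ & $(2,3,4)$ & $w$ & $\frac{16}{9},\frac74,\frac{23}{13}$ & same & $\frac74>\frac{12}{7}$\\
$8,9$ & $(2,3,4,5)$ & $w$ & $\frac{13}{7},\frac{24}{13},\frac{43}{23},\frac{37}{19}$ & same & $\frac{24}{13}>\frac{16}{9}$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the minimum exceeds $2-2/m$. \qed

\end{document}
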